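\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\LAT}{\mathrm{LAT}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
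\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}

\title{When Can the Robust Multidimensional Chinese Remainder Theorem (MD-CRT) Have One Range for All Reference Moduli?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust multidimensional Chinese remainder theorem (MD-CRT) estimates an integer vector from erroneous remainders modulo several integer matrices. Its algorithms single out a reference modulus, and the range on which they are correct depends on the reference, although for integers it does not. We ask when one range of full size can serve all references, if the remainders of each modulus may be taken from any complete residue system. We prove that this is possible if and only if the moduli are distributive, meaning that all lattices obtained from theirs by sums and intersections obey the distributive law. A polynomial-time algorithm tests the condition and, when it holds, describes such a range in mixed-radix form. For moduli that become pairwise left coprime after a common left factor is removed, the condition holds exactly when the remaining factors can be made commutative by changing their generators, and they can then be made diagonal in one unimodular basis. For nondistributive moduli, estimates of accuracy $\rho$ computed separately from the folding vectors must disagree on a set of density at least of order $1/\rho$ for large $\rho$. Under a prime-power assumption on the determinants, we also bound sharply the size of a partial common range made of whole cells. The characterization extends to real matrices and measurable remainder sets, where commensurability of the lattices is needed as well.
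\end{abstract}

\section{Introduction}
The Chinese remainder theorem (CRT) determines a nonnegative integer from its remainders, provided that it is smaller than the least common multiple (lcm) of the moduli \cite{dps}. If the moduli share a large factor, the integer can still be estimated after every remainder has been slightly perturbed. This is the robust CRT \cite{xw,wx}, which is used in phase unwrapping and in frequency estimation from undersampled signals. Multidimensional (MD) versions of the CRT, whose moduli are integer matrices, were first given for simultaneously diagonalizable matrices \cite{gm,lpv}. Xiao, Xia, and Wang \cite{xxw} proved an MD-CRT for arbitrary nonsingular moduli $\bb M_1,\dots,\bb M_L$. They also proved a robust MD-CRT for $\bb M_i=\bb M\bG_i$, with the $\bG_i$ pairwise commutative and coprime. Xiao, Huo, and Xia \cite{xhx} later removed this restriction.

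The robust algorithms of \cite{xxw,xhx} choose one modulus $\bb M_i$ as a reference and recover its folding vector, i.e., its quotient, first. They work on the range
\begin{equation}\label{eq:old}
\cA_i=\{\bb m\in\Z^D \mid \lfloor \bb M_i^{-1}\bb m\rfloor\in\cN(\bb M_i^{-1}\bb R\bb U_i)\}.
\end{equation}
Here $\bb R$ is a least common right multiple (lcrm) of the moduli, $\bb U_i$ is unimodular, and $\cN(\cdot)$ is the set of integer points of a fundamental parallelepiped. For positive integer moduli, every $\cA_i$ is the interval $\{0,\dots,R-1\}$. For matrices, the $\cA_i$ generally differ, as noted in \cite[Remark 2]{xxw}. Each $\cA_i$ is a complete residue system modulo $\bb R$, so if two of them differ, their union contains two vectors with identical remainders. A change of reference therefore changes what must be assumed about the unknown vector. Guo and Xia \cite{gx26} met a related difficulty in their multi-stage MD-CRT. They observed that (\ref{eq:old}) need not be a parallelepiped, and gave a sufficient condition for the range of the chosen reference to agree with that of the error-free MD-CRT.

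This leaves a basic question. Is the dependence on the reference caused only by the convention that remainders and folding vectors lie in parallelepipeds, or is it forced by the moduli? To decide, we allow arbitrary complete residue systems for both, and ask whether $\cA_1=\cdots=\cA_L$ can be arranged. We call such a set a \emph{common range}. Geometrically, it is a fundamental domain for the lattice of $\bb R$ that, for every $i$, can be cut into lattice translates of one fundamental domain for the lattice of $\bb M_i$.

In this paper, we prove that a common range exists if and only if the greatest common left divisor (gcld) and the lcrm distribute over each other on all matrices that these two operations produce from the moduli (Theorem \ref{th:main}). This law always holds for integers. It can fail for three $2\times2$ matrices, and then no choice of remainders gives a common range. We also give a polynomial-time algorithm that either detects the failure or constructs a common range.

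The result gives a meaning to the commutativity assumption of \cite{xxw}. Let $\bb M_i=\bb M\bG_i$ with pairwise left coprime $\bG_i$. We show that a common range exists exactly when the lattices of the $\bG_i$ have commuting generators, and that these lattices are then diagonal in one unimodular basis (Theorem \ref{th:comm}). So every system covered by the robust MD-CRT of \cite{xxw} has generators for which $\cA_1=\cdots=\cA_L=\cN(\bb R)$. A pairwise coprime system that cannot be brought under that theorem has no common range at all.

Moreover, we measure the failure for nondistributive moduli in two ways. Estimates of bounded error made from the separate folding vectors must disagree with positive density (Theorem \ref{th:agree}). If the absolute determinants of the lcrm and the gcld differ by a power of a prime $p$, a partial common range made of whole cells loses at least a factor $p$ in size (Theorem \ref{th:gap}). We do not prove a constant-factor loss without this assumption. Finally, we treat real moduli and measurable remainder sets (Theorem \ref{th:real}).

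Several ideas that we use are classical. Distributivity of subgroups was studied by Ore \cite{ore}, and it is known to make pairwise compatible congruences solvable; see \cite{mas}. Our construction is a version, for digit sets, of the choice of a common basis for a distributive family of subspaces \cite[Ch.~1]{pp}, and uses the Schreier refinement of chains. Encoding tiles by polynomials and evaluating their factors at $1$ is standard in the theory of integer tilings \cite{cm}. The closest geometric problem is that of a single fundamental domain shared by several lattices of equal volume \cite{kol,hw,gk}. In our problem each lattice has its own domain, and the tilings must share a coarsening. The main new step is the proof that such a coarsening forces distributivity, which uses unique factorization of polynomials in several variables.

Section \ref{sec:pre} collects the background. Section \ref{sec:main} characterizes the moduli that have a common range and specializes to coprime moduli. Section \ref{sec:loss} treats nondistributive moduli, Section \ref{sec:real} treats real moduli, and Section \ref{sec:con} concludes. The lemmas are proved in the Appendix.

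\textit{Notations}: Matrices and vectors are in boldface, and matrices are $D\times D$. We write $\cX\oplus\cY$ for the sum set $\cX+\cY$ when each of its elements has only one representation; an empty sum is $\{\bb 0\}$. For a finite nonempty $\cX\subset\R^D$, $\min\cX$ is its lexicographically smallest element, so that $\min(\cX+\cY)=\min\cX+\min\cY$. The entrywise maximum and minimum of vectors are $\vee$ and $\wedge$. The all-one vector is $\bb 1$, the field with $p$ elements is $\Fp$, and $\|\cdot\|$ is any fixed norm.

\section{Preliminaries}\label{sec:pre}
We use the following standard notions and facts; see \cite{xxw,newman} for those on integer matrices.

\begin{itemize}
\item[i)] \textit{Lattices}: A nonsingular matrix $\bb M$ generates $\LAT(\bb M)=\bb M\Z^D$. The other generators are $\bb M\bb V$ with $\bb V$ unimodular. A gcld of integer matrices generates the sum of their lattices, and an lcrm generates the intersection. Two matrices are left coprime if the sum is $\Z^D$. The length of a shortest nonzero vector of a lattice $\cH$ is $\lambda_{\cH}$.

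\item[ii)] \textit{Transversals}: For lattices $\cK\subseteq\cH$, a transversal of $\cK$ in $\cH$ is a set $\cT$ with $\cT\oplus\cK=\cH$. Its size is the index $[\cH:\cK]$. For an integer matrix $\bb M$, the set $\cN(\bb M)=\bb M[0,1)^D\cap\Z^D$ is a transversal of $\LAT(\bb M)$ in $\Z^D$. If $\cH$ and $\cH'$ contain $\cK$, then
\begin{equation}\label{eq:index}
[\cH+\cH':\cK]\,[\cH\cap\cH':\cK]=[\cH:\cK]\,[\cH':\cK].
\end{equation}

\item[iii)] \textit{Polynomials}: A finite set $\cX\subset\Z^D$ has the Laurent polynomial $X(\bb z)=\sum_{\bb x\in\cX}\bb z^{\bb x}$, where $\bb z^{\bb x}=\prod_j z_j^{x(j)}$. We denote it by the corresponding italic letter. Then $X(\bb 1)=|\cX|$, and $\cX\oplus\cY$ has the polynomial $XY$. The Laurent polynomials over $\Z$ form a unique factorization domain with units $\pm\bb z^{\bb x}$. Divisibility refers to this ring unless we say otherwise.

\item[iv)] \textit{Characters}: For a lattice $\cH\subseteq\Z^D$, let $\cH^\perp$ be the set of $\bm\zeta\in(\mathbb C\setminus\{0\})^D$ with $\bm\zeta^{\bb h}=1$ for all $\bb h\in\cH$. These are the characters of $\Z^D/\cH$. If $\cT$ is a transversal of $\cK$ in $\cH$, orthogonality gives
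\begin{equation}\label{eq:orth}
T(\bm\zeta)=\begin{cases}[\cH:\cK],&\bm\zeta\in\cH^\perp,\\0,&\bm\zeta\in\cK^\perp\setminus\cH^\perp.\end{cases}
\end{equation}
\end{itemize}

Until Section \ref{sec:real}, the moduli $\bb M_1,\dots,\bb M_L$, $L\ge2$, are nonsingular integer matrices with an lcrm $\bb R$. For $S\subseteq\{1,\dots,L\}$ we put
\[
\cL_i=\LAT(\bb M_i),\quad \cL_S=\bigcap_{i\in S}\cL_i,\quad \cL=\LAT(\bb R),
\]
with $\cL_\emptyset=\Z^D$.

A \emph{remainder set} for $\bb M_i$ is any transversal $\cF_i$ of $\cL_i$ in $\Z^D$. Once it is chosen, each $\bb m\in\Z^D$ is uniquely $\bb M_i\bb n_i+\bb r_i$, with remainder $\bb r_i\in\cF_i$ and folding vector $\bb n_i\in\Z^D$. The vectors with a given folding vector form a set $\cF_i+\bb v$, $\bb v\in\cL_i$, which we call an \emph{$i$-cell}. A \emph{range with reference $i$} is a set
\begin{equation}\label{eq:range}
\cA_i=\cF_i\oplus\cT_i,\quad \cT_i\text{ a transversal of }\cL\text{ in }\cL_i.
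\end{equation}
The choice $\cF_i=\cN(\bb M_i)$, $\cT_i=\bb M_i\cN(\bb M_i^{-1}\bb R\bb U_i)$ gives (\ref{eq:old}).

\begin{proposition}[Robust MD-CRT \cite{xxw,xhx}]\label{pr:robust}
Let $\bb m\in\cA_i$, and let $\|\widetilde{\bb r}_j-\bb r_j\|\le\tau$ for all $j$, where $\tau<\min_{j\ne i}\lambda_{\cL_i+\cL_j}/4$. Then all folding vectors of $\bb m$ can be computed from the $\widetilde{\bb r}_j$.
\end{proposition}

This is stated in \cite{xhx} for parallelepipeds, but the argument applies to (\ref{eq:range}). The point of $\cL_i+\cL_j$ closest to $\widetilde{\bb r}_j-\widetilde{\bb r}_i$ is $\bb M_i\bb n_i-\bb M_j\bb n_j$. These differences give $\bb M_i\bb n_i$ modulo every $\cL_j$, hence modulo $\cL$. The algorithm then takes the representative in $\cT_i$, which is correct exactly when $\bb m\in\cA_i$.

\begin{proposition}[{\cite[Ch.~VII]{newman}}]\label{pr:lift}
Let $N$ be a positive integer. An integer matrix whose determinant is $1$ modulo $N$ is congruent modulo $N$ to an integer matrix of determinant $1$.
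\end{proposition}

\section{Common Ranges for Integer Vectors}\label{sec:main}
For positive integer moduli, $\{0,\dots,R-1\}$ splits into consecutive intervals of length $M_i$, whichever $i$ is chosen. We seek the moduli for which this picture has an MD counterpart.

\begin{definition}
Given remainder sets $\cF_1,\dots,\cF_L$, a \emph{common range} is a transversal $\cA$ of $\cL$ in $\Z^D$ that is a union of $i$-cells for every $i$. The moduli \emph{admit a common range} if there is one for some choice of remainder sets.
\end{definition}

If a transversal of $\cL$ in $\Z^D$ equals $\cF_i\oplus\cT_i$ with $\cT_i\subset\cL_i$, then $\cT_i$ consists of $[\cL_i:\cL]$ vectors that are incongruent modulo $\cL$. So a common range is the same as a set of the form (\ref{eq:range}) for every $i$.

\begin{definition}
The moduli are \emph{distributive} if
\begin{equation}\label{eq:dist}
\cX\cap(\cY+\cZ)=(\cX\cap\cY)+(\cX\cap\cZ)
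\end{equation}
for all $\cX,\cY,\cZ$ obtainable from $\cL_1,\dots,\cL_L$ by repeated sums and intersections.
\end{definition}

As usual, (\ref{eq:dist}) implies the dual law, with $+$ and $\cap$ exchanged, and both laws persist when the largest lattice $\Z^D$ is adjoined. Two moduli are always distributive. So are integer moduli, and hence so are moduli whose lattices are diagonal in a common basis.

We prepare the characterization with three lemmas. Fix remainder sets and a nonempty $S\subseteq\{1,\dots,L\}$. Join two integer vectors if they lie in the same $i$-cell for some $i\in S$. The connected components of this graph are the \emph{$S$-blocks}, or simply the \emph{blocks} when $S=\{1,\dots,L\}$. A set is a union of $i$-cells for every $i\in S$ exactly when it is a union of $S$-blocks. Translations by $\cL_S$ permute the $S$-blocks.

\begin{lemma}\label{le:block}
The vectors of a finite $S$-block are pairwise incongruent modulo $\cL_S$. Any two finite $S$-blocks differ by a translation in $\cL_S$. If all $S$-blocks are finite, each is a transversal of $\cL_S$ in $\Z^D$.
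\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{ap:block}.
\end{IEEEproof}

The $\cL$-translates of a common range partition $\Z^D$ into finite unions of blocks. By Lemma \ref{le:block}, given remainder sets therefore have a common range if and only if all blocks are finite. The common range is then a block, and is unique up to translation by $\cL$.

\begin{lemma}\label{le:lcm}
Let $\cA$ be a transversal of $\cL$ in $\Z^D$. For $1\le a\le k$, let $\cH_a$ be a lattice between $\cL$ and $\Z^D$, and let $\cT_a$ be a transversal of $\cL$ in $\cH_a$ such that $T_a$ divides $A$. If $P$ is an lcm of $T_1,\dots,T_k$, then
\[
|P(\bb 1)|=[\cH_1+\cdots+\cH_k:\cL].
\]
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{ap:lcm}.
\end{IEEEproof}

The third lemma concerns the chain built by Algorithm \ref{alg}.

\begin{algorithm}[!t]
\caption{Testing for and constructing a common range}\label{alg}
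\begin{algorithmic}[1]
\STATE Start with the chain $\cL\subseteq\Z^D$. For $i=1,\dots,L$ in turn, insert $\cY+(\cY'\cap\cL_i)$ between every two consecutive members $\cY\subseteq\cY'$, and delete repetitions. Denote the final chain by
\[\cL=\cY_0\subsetneq\cY_1\subsetneq\cdots\subsetneq\cY_K=\Z^D.\]
\STATE For $1\le k\le K$, set
\begin{align*}
S_k&=\{i\mid \cY_{k-1}+(\cY_k\cap\cL_i)=\cY_k\},\\
\cJ_k&=\cY_k\cap\cL_{S_k}.
\end{align*}
\STATE Reject if $\cY_{k-1}+\cJ_k\ne\cY_k$ for some $k$. Otherwise accept.
\STATE On acceptance, let $\bb J_k$ generate $\cJ_k$ and $\bb J'_k$ generate $\cJ_k\cap\cY_{k-1}$. With the digit sets $\cD_k=\bb J_k\cN(\bb J_k^{-1}\bb J'_k)$, define
\begin{equation}\label{eq:digits}
\cA=\bigoplus_{k}\cD_k,\ \ \cF_i=\!\bigoplus_{k:\,i\notin S_k}\!\cD_k,\ \ \cT_i=\!\bigoplus_{k:\,i\in S_k}\!\cD_k.
\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:chain}
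In Algorithm \ref{alg}, for every $i$,
\[
[\cL_i:\cL]=\prod_{k:\,i\in S_k}[\cY_k:\cY_{k-1}].
\]
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{ap:chain}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}[Common ranges for general moduli]\label{th:main}
For nonsingular integer moduli $\bb M_1,\dots,\bb M_L$, the following are equivalent:
\begin{enumerate}
\item the moduli admit a common range;
\item the moduli are distributive;
\item Algorithm \ref{alg} accepts.
\end{enumerate}
When they hold, (\ref{eq:digits}) gives remainder sets $\cF_i$ and a common range $\cA$. The test, the sets $S_k$, and the matrices $\bb J_k,\bb J_k'$ can be computed in time polynomial in the bit length of the moduli.
\end{theorem}
\begin{IEEEproof}
We first prove $1)\Rightarrow2)$. Let $\cA$ be a common range.

\textit{Step 1: $\cA$ splits along every $\cL_S$.} Let $S\neq\emptyset$. All $S$-blocks are finite, and $\cA$ is a union of them. Fix an $S$-block $\cB_S$. By Lemma \ref{le:block},
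\[
\cA=\cB_S\oplus\cT_S\quad\text{with }\cT_S\subset\cL_S,
\]
and $|\cB_S|=[\Z^D:\cL_S]$. So $\cT_S$ consists of $[\cL_S:\cL]$ vectors that are incongruent modulo $\cL$. It is thus a transversal of $\cL$ in $\cL_S$, and $T_S$ divides $A$.

If $S\subseteq S'$, then $\cB_{S'}$ is a union of $S$-blocks, so $B_S$ divides $B_{S'}$ by Lemma \ref{le:block}. Since $B_ST_S=B_{S'}T_{S'}$, we get
\begin{equation}\label{eq:mono}
T_{S'}\text{ divides }T_S\quad\text{whenever }S\subseteq S'.
\end{equation}

\textit{Step 2: indices are read from factorizations.} No factor of $A$ vanishes at $\bb 1$. Let $f_1,\dots,f_t$ be the irreducible factors of $A$, up to units, that satisfy $|f_j(\bb 1)|\ge2$. All other irreducible factors have the value $\pm1$ at $\bb 1$. Let $\ba_S\in\Z^t$ list the multiplicities of $f_1,\dots,f_t$ in $T_S$, and define
\[
\omega(\ba)=\prod_{j=1}^t|f_j(\bb 1)|^{\alpha(j)}.
\]
The function $\omega$ is strictly increasing in each entry, and
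\begin{equation}\label{eq:omega}
\omega(\ba\vee\ba')\,\omega(\ba\wedge\ba')=\omega(\ba)\,\omega(\ba').
\end{equation}
For a nonempty family $\Sigma$ of nonempty subsets of $\{1,\dots,L\}$, put
\[
\cH_\Sigma=\sum_{S\in\Sigma}\cL_S,\qquad \ba_\Sigma=\bigvee_{S\in\Sigma}\ba_S.
\]
The vector $\ba_\Sigma$ lists the multiplicities in an lcm of the $T_S$, $S\in\Sigma$. Hence Lemma \ref{le:lcm} says that
\begin{equation}\label{eq:sum}
[\cH_\Sigma:\cL]=\omega(\ba_\Sigma).
\end{equation}
Apply (\ref{eq:sum}) to $\Sigma$, $\Sigma'$, and $\Sigma\cup\Sigma'$. Comparing (\ref{eq:index}) with (\ref{eq:omega}), we obtain
\begin{equation}\label{eq:cap}
[\cH_\Sigma\cap\cH_{\Sigma'}:\cL]=\omega(\ba_\Sigma\wedge\ba_{\Sigma'}).
\end{equation}

\textit{Step 3: the distributive law.} As $\cL_S\cap\cL_{S'}=\cL_{S\cup S'}$, equations (\ref{eq:sum}) and (\ref{eq:cap}) give $\omega(\ba_{S\cup S'})=\omega(\ba_S\wedge\ba_{S'})$. By (\ref{eq:mono}), $\ba_{S\cup S'}\le\ba_S\wedge\ba_{S'}$ entrywise. Strict monotonicity of $\omega$ forces
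\[
\ba_{S\cup S'}=\ba_S\wedge\ba_{S'}.
\]
Given $\Sigma$ and $\Sigma'$, let $\Sigma''=\{S\cup S'\mid S\in\Sigma,\ S'\in\Sigma'\}$. Minimum distributes over maximum, so
\[
\ba_{\Sigma''}=\bigvee_{S\in\Sigma,\,S'\in\Sigma'}(\ba_S\wedge\ba_{S'})=\ba_\Sigma\wedge\ba_{\Sigma'}.
\]
Now $\cH_{\Sigma''}\subseteq\cH_\Sigma\cap\cH_{\Sigma'}$, and by (\ref{eq:sum}) and (\ref{eq:cap}) the index of $\cL$ is the same in both. Therefore
\begin{equation}\label{eq:law}
\cH_\Sigma\cap\cH_{\Sigma'}=\sum_{S\in\Sigma}\sum_{S'\in\Sigma'}\cL_{S\cup S'}.
\end{equation}
The lattices $\cH_\Sigma$ include every $\cL_i$ and are closed under sums. By (\ref{eq:law}) they are closed under intersections. Taking $\Sigma'=\Sigma_1\cup\Sigma_2$ in (\ref{eq:law}) and splitting the inner sum gives (\ref{eq:dist}) for $\cH_\Sigma,\cH_{\Sigma_1},\cH_{\Sigma_2}$. This proves $2)$.

We next prove $2)\Rightarrow3)$. Each $\cY_k$ is obtained from $\cL_1,\dots,\cL_L,\Z^D$ by sums and intersections. If $S_k=\emptyset$, then $\cJ_k=\cY_k$. Otherwise the dual distributive law gives
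\[
\cY_{k-1}+\cJ_k=\bigcap_{i\in S_k}\bigl(\cY_{k-1}+(\cY_k\cap\cL_i)\bigr)=\cY_k.
\]
So the algorithm accepts.

To prove $3)\Rightarrow1)$, note that $\cD_k$ is a transversal of $\cJ_k\cap\cY_{k-1}$ in $\cJ_k$. Since $\cY_{k-1}+\cJ_k=\cY_k$, it is also a transversal of $\cY_{k-1}$ in $\cY_k$. Hence the sums in (\ref{eq:digits}) are direct, $\cA$ is a transversal of $\cL$ in $\Z^D$, and $\cA=\cF_i\oplus\cT_i$. We have $\cT_i\subset\cL_i$, because $\cJ_k\subseteq\cL_i$ for $i\in S_k$. The vectors of $\cT_i$ are incongruent modulo $\cL$, and there are $[\cL_i:\cL]$ of them by Lemma \ref{le:chain}. Thus $\cT_i\oplus\cL=\cL_i$ and
\[
\Z^D=\cF_i\oplus\cT_i\oplus\cL=\cF_i\oplus\cL_i.
\]
So $\cF_i$ is a remainder set and $\cA$ is a common range.

Finally, $K\le\log_2|\det\bb R|\le\sum_i\log_2|\det\bb M_i|$. The algorithm uses $O(L(K+1))$ sums, intersections, and comparisons of lattices. All these lattices lie between $\cL$ and $\Z^D$, so the entries of their Hermite normal forms are at most $|\det\bb R|$. Each operation reduces to computing Hermite normal forms, which takes polynomial time \cite{kb}.
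\end{IEEEproof}

\begin{remark}
In (\ref{eq:digits}), a vector of $\cA$ has a single mixed-radix expansion, and each of its remainders is obtained by deleting some digits. Proposition \ref{pr:robust} then holds on all of $\cA$ for every reference. Theorem \ref{th:main} places no restriction on robust reconstruction over one fixed $\cA_i$. Also, the sets $\cF_i$ in (\ref{eq:digits}) may be elongated or scattered. This does not affect Proposition \ref{pr:robust}, where errors are added to the remainders, but it matters if noise can carry a vector into another cell.
\end{remark}

We now turn to moduli of the form used in \cite{xxw}, without assuming commutativity. Replacing $\bb M_i$ by $\bb M_i\bb V_i$, with $\bb V_i$ unimodular, changes neither the congruences, the sampling lattice $\LAT(\bb M_i^{-T})$, nor the error bound in Proposition \ref{pr:robust}.

\begin{theorem}[Common ranges for coprime moduli]\label{th:comm}
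Let $\bb M_i=\bb M\bG_i$, where $\bb M$ and the $\bG_i$ are nonsingular integer matrices and the $\bG_i$ are pairwise left coprime. The following are equivalent:
\begin{enumerate}
\item the moduli admit a common range;
\item $|\det\bb R|=|\det\bb M|\prod_i|\det\bG_i|$;
\item $\bG_i\bb V_i=\bb U\bL_i$ for all $i$, with unimodular $\bb U,\bb V_i$ and diagonal $\bL_i$ having positive integer diagonal entries;
\item there are unimodular $\bb V_i'$ such that the matrices $\bG_i\bb V_i'$ commute pairwise.
\end{enumerate}
In case $3)$, take the moduli $\bb M_i\bb V_i$, their lcrm $\bb R=\bb M\bb U\bL_1\cdots\bL_L$, and $\bb U_i=\bb I$. Then the ranges (\ref{eq:old}) all equal $\cN(\bb R)$.
\end{theorem}
\begin{IEEEproof}
Put $\cG_i=\LAT(\bG_i)$ and $N=\prod_i|\det\bG_i|$. Since $\cL_i=\bb M\cG_i$, statement $2)$ says that $\bigcap_i\cG_i$ has index $N$ in $\Z^D$.

Assume $1)$. By Theorem \ref{th:main}, the $\bG_i$ are distributive. For $k\ge2$,
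\[
\cG_k+\bigcap_{i<k}\cG_i=\bigcap_{i<k}(\cG_k+\cG_i)=\Z^D.
\]
By (\ref{eq:index}), intersecting $\bigcap_{i<k}\cG_i$ with $\cG_k$ multiplies its index in $\Z^D$ by $|\det\bG_k|$. This gives $2)$.

Assume $2)$. The natural map $\Z^D\to\prod_i\Z^D/\cG_i$ is then onto. Write each $\Z^D/\cG_i$ as a product of nontrivial cyclic groups of prime-power order. Every component of the map takes the form $\bb x\mapsto\bb w^T\bb x\bmod p^a$ with $\bb w\in\Z^D$, and $\cG_i$ is the common kernel of the components belonging to $i$.

Fix a prime $p$ dividing $N$, and let $p^b$ be its largest power dividing $N$. By surjectivity, the vectors $\bb w$ of all components with this prime are linearly independent modulo $p$. Complete them to the rows of an integer matrix $\bb W_p$ that is invertible modulo $p$. After multiplying one row by an integer prime to $p$, which changes no kernel, we have $\det\bb W_p\equiv1\pmod{p^b}$.

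By the CRT for integers and Proposition \ref{pr:lift}, one unimodular $\bb W$ satisfies $\bb W\equiv\bb W_p\pmod{p^b}$ for all such $p$. Then $\bb x\in\cG_i$ if and only if certain entries of $\bb W\bb x$ are divisible by certain prime powers. That is, $\cG_i=\LAT(\bb W^{-1}\bL_i)$ for a positive diagonal integer matrix $\bL_i$. This is $3)$ with $\bb U=\bb W^{-1}$.

Assume $3)$. The matrices $\bG_i\bb V_i\bb U^{-1}=\bb U\bL_i\bb U^{-1}$ commute, which gives $4)$. By coprimeness, the entries $\Lambda_1(j,j),\dots,\Lambda_L(j,j)$ are pairwise coprime for each $j$. So $\bb R=\bb M\bb U\bL$ is an lcrm, where $\bL=\bL_1\cdots\bL_L$. With $\bb y=(\bb M\bb U)^{-1}\bb m$, the condition in (\ref{eq:old}) becomes
\[
0\le\lfloor y(j)/\Lambda_i(j,j)\rfloor<\Lambda(j,j)/\Lambda_i(j,j)\quad\text{for all }j.
\]
This says that $0\le y(j)<\Lambda(j,j)$ for all $j$, i.e., $\bb m\in\cN(\bb R)$. We obtain $1)$ and the last assertion.

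Lastly, the product of pairwise commutative and coprime nonsingular integer matrices is an lcrm of them \cite[Lemma 2]{xxw}. Applied to the $\bG_i\bb V'_i$, this shows that $4)$ implies $2)$.
\end{IEEEproof}

Thus pairwise commutative and coprime moduli always generate the same lattices as a family $\bb U\bL_i\bb U^{-1}$ of the type studied in \cite{gm,lpv}. The same holds for any noncommutative coprime family for which $|\det\bb R|$ is the product of the absolute determinants. We close the section with three examples.

\begin{example}\label{ex:two}
The horizontal, vertical, and quincunx matrices
\[
\bb M_1=\mat2001,\quad\bb M_2=\mat1002,\quad\bb M_3=\mat111{-1}
\]
are pairwise left coprime, and $\bb R=2\bb I$. Since $4\ne2^3$, they admit no common range. (These lattices are also the standard example of three lattices without a shared fundamental domain \cite{kol}.)

This case can be checked by hand. A common range has four points, and the cosets of the three lattices pair them in the three possible ways. For each pairing, the two pairs must be translates of each other. Hence one of the other two pairings has equal sums. It follows that at least two pairings have equal sums, say $\bb a+\bb b=\bb c+\bb d$ and $\bb a+\bb c=\bb b+\bb d$. Then $\bb b=\bb c$, a contradiction.
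\end{example}

\begin{example}
The circulant matrices
\[
\bG_1=\mat4{-1}{-1}4,\quad\bG_2=\mat7447,\quad\bG_3=\mat{-2}66{-2}
\]
of \cite[Example 1]{xxw} cannot be diagonalized by a unimodular similarity \cite[Lemma 4]{xxw}. Their lattices are nevertheless diagonal in the basis $\bb U=\mat{17}752$, because
\begin{align*}
\bG_1\mat{73}2{37}1&=\bb U\,\diag(15,1),\\
\bG_2\mat3{41}{-1}{-14}&=\bb U\,\diag(1,33),\\
\bG_3\mat4{13}7{23}&=\bb U\,\diag(2,16).
\end{align*}
For every nonsingular integer $\bb M$, the moduli $\bb M\bG_i$ therefore admit the common range $\cN(\bb M\bb U\,\diag(30,528))$.
\end{example}

\begin{example}\label{ex:nondiag}
For general moduli, distributivity is weaker than being diagonal in a common basis. Let
\[
\bb M_1=\mat6001,\quad\bb M_2=\mat200{12},\quad\bb M_3=\mat444{-4}.
\]
Then $\bb R=3\bb M_3$ and $|\det\bb R|=288$. Algorithm \ref{alg} accepts, with the chain below. The last column gives a transversal of $\cY_{k-1}$ in $\cY_k$ that lies in $\cJ_k$; any such set can serve as $\cD_k$.
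\[
\begin{array}{c|c|c|c}
k&\cY_k&S_k&\cD_k\\\hline
1&6\Z\times12\Z&\{1,2\}&\{0,6,12,18\}\times\{0\}\\
2&6\Z\times4\Z&\{1,3\}&\{0\}\times\{0,8,16\}\\
3&6\Z\times\Z&\{1\}&\{0\}\times\{0,1,2,3\}\\
4&2\Z\times\Z&\{2,3\}&\{0,8,16\}\times\{0\}\\
5&\Z\times\Z&\emptyset&\{0,1\}\times\{0\}
\end{array}
\]
If $\cL_1,\cL_2,\cL_3$ were diagonal in a common basis of $\R^2$, so would be $\cL_1+\cL_2$, $\frac12(\cL_2+\cL_3)$, and $\frac14\cL_3$. But these are the nondistributive lattices of Example \ref{ex:two}.
\end{example}

\section{Losses for Nondistributive Moduli}\label{sec:loss}
A folding vector is the output of a lattice quantizer whose cells are the $i$-cells. Suppose that $L$ observers each see one folding vector of $\bb m$ and must announce the same estimate of $\bb m$ without communicating. The blocks are the common part of their observations in the sense of G\'acs and K\"orner \cite{gacs}.

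With a common range $\cA$, the observers can always agree. Observer $i$ announces the vector $\bb v\in\cL$ with $\bb M_i\bb n_i\in\cT_i+\bb v$, and this is the vector with $\bb m\in\cA+\bb v$. For nondistributive moduli, agreement must sometimes fail, however coarse the estimate. Densities below are taken along the cubes $[-x,x]^D$.

\begin{theorem}[Disagreement of separate estimates]\label{th:agree}
Let the moduli be nondistributive, with arbitrary remainder sets. Let $g_i:\Z^D\to\R^D$ satisfy $\|g_i(\bb n_i)-\bb m\|\le\rho$ for all $i$ and all $\bb m\in\Z^D$. Then the set $\cE$ of vectors $\bb m$ for which $g_1(\bb n_1),\dots,g_L(\bb n_L)$ are not all equal has lower density at least
\[
\frac{\lambda_{\cL}}{2(\rho+\lambda_{\cL})\,|\det\bb R|}.
\]
For fixed remainder sets and $\rho\to\infty$, there are such maps for which the upper density of $\cE$ is $O(1/\rho)$.
\end{theorem}
\begin{IEEEproof}
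By Theorem \ref{th:main} and Lemma \ref{le:block}, some block is infinite. Its graph has finite degrees, so it contains a path through $|\det\bb R|+1$ distinct points. Take a shortest subpath $\bb x_0,\dots,\bb x_k$, $k\ge1$, whose ends are congruent modulo $\cL$. Then $\bb v=\bb x_k-\bb x_0$ is a nonzero vector of $\cL$, and $\bb x_0,\dots,\bb x_{k-1}$ are pairwise incongruent.

Let $t=\lfloor2\rho/\lambda_{\cL}\rfloor+1$. Joining $t$ translates of this subpath gives a path $\mathcal P$ from $\bb x_0$ to $\bb x_0+t\bb v$ with at most $t+1$ points in each coset of $\cL$. Suppose that $\mathcal P+\bb u$ avoids $\cE$ for some $\bb u\in\cL$. Consecutive points share a folding vector, so the common estimate is constant along this path. Hence $\|t\bb v\|\le2\rho$, contrary to the choice of $t$.

So every $\cL$-translate of $\mathcal P$ meets $\cE$, while each point lies on at most $t+1$ translates. The lower density of $\cE$ is therefore at least $1/((t+1)|\det\bb R|)$, which gives the bound.

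For the last assertion, let $g_i(\bb n)=b\lfloor\bb M_i\bb n/b\rfloor$. For large $\rho$, the accuracy requirement holds with an integer $b$ of order $\rho$. If $c$ bounds the absolute values of the entries of all remainders, the estimates agree unless an entry of $\bb m$ is within $c$ of a multiple of $b$. Such vectors have density at most $D(2c+1)/b$.
\end{IEEEproof}

One may instead keep whole cells and accept a smaller range. A \emph{partial common range} is a nonempty set $\cB$ of vectors, pairwise incongruent modulo $\cL$, that is a union of $i$-cells for every $i$. By Lemma \ref{le:block}, it is the same as a finite block. Lemma \ref{le:lcm} no longer applies, and we replace it by an argument in characteristic $p$.

\begin{lemma}\label{le:frob}
Let $S\ne\emptyset$, and let $[\Z^D:\cL_S]$ be a power of a prime $p$. Let $\cB$ be a finite $S$-block, and write $\cB=\cF_i\oplus\cT_i$ with $\cT_i\subset\cL_i$ for $i\in S$. Then the polynomials $T_i$, $i\in S$, have no common factor other than units.
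\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{ap:frob}.
\end{IEEEproof}

\begin{theorem}[Loss of range]\label{th:gap}
Let $\bb M$ be a gcld of all the moduli, and assume that $|\det(\bb M^{-1}\bb R)|$ is a power of a prime $p$. For any remainder sets, a partial common range $\cB$ has size $p^{-s}|\det\bb R|$ for an integer $s\ge0$. In particular, if the moduli are nondistributive, then
\begin{equation}\label{eq:gap}
|\cB|\le|\det\bb R|/p.
\end{equation}
Under the same prime-power assumption and for $L=3$,
\begin{equation}\label{eq:sqrt}
|\cB|\le|\det\bb R|/\sqrt\kappa,
\end{equation}
where $\kappa=[\cL_1\cap(\cL_2+\cL_3):(\cL_1\cap\cL_2)+(\cL_1\cap\cL_3)]$.
\end{theorem}
\begin{IEEEproof}
Write $\cB=\cF_i\oplus\cT_i$ with $\cT_i\subset\cL_i$, and put
\[
h_i=[\cL_i:\cL],\qquad\delta=|\cB|/|\det\bb R|=|\cT_i|/h_i.
\]
Intersecting $\cB$ and the $\cF_i$ with $\LAT(\bb M)$ gives a partial common range and remainder sets inside that lattice, with the same $\cT_i$ and the same $\delta$. After applying $\bb M^{-1}$, we may thus assume that $\sum_i\cL_i=\Z^D$ and that $h=[\Z^D:\cL]$ is a power of $p$.

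Suppose that a prime $q\ne p$ divides $|\cB|=B(\bb 1)$. Then $q$ divides $f(\bb 1)$ for some irreducible factor $f$ of $B$. Each $F_i(\bb 1)$ is a power of $p$, so $f$ divides no $F_i$. Since $B=F_iT_i$, it divides every $T_i$, contradicting Lemma \ref{le:frob}. Hence $\delta=p^{-s}$ with $s\ge0$. If $s=0$, then $\cB$ is a common range, so Theorem \ref{th:main} gives (\ref{eq:gap}).

Now let $L=3$, and put $h_{ij}=[\cL_i\cap\cL_j:\cL]$. By Lemma \ref{le:block}, $\cB=\cB_{ij}\oplus\cT_{ij}$ for a finite $\{i,j\}$-block $\cB_{ij}$ and a set $\cT_{ij}\subset\cL_i\cap\cL_j$. The vectors of $\cT_{ij}$ are incongruent modulo $\cL$, so $|\cT_{ij}|\le h_{ij}$. We have
\[
T_i=(B_{ij}/F_i)\,T_{ij},\qquad T_j=(B_{ij}/F_j)\,T_{ij},
\]
and the two quotients are coprime polynomials by Lemma \ref{le:frob}. Thus $T_{ij}$ is a greatest common divisor of $T_i$ and $T_j$. By the same lemma, $T_1,T_2,T_3$ have no common factor. Their lcm is therefore $T_1T_2T_3/(T_{12}T_{13}T_{23})$. It divides $B$, and evaluation at $\bb 1$ gives
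\[
\frac{\delta^3h_1h_2h_3}{h_{12}h_{13}h_{23}}\le\delta h.
\]
By (\ref{eq:index}), the index of $\cL$ is $h_1h_2h_3/(h\,h_{23})$ in $\cL_1\cap(\cL_2+\cL_3)$, and is $h_{12}h_{13}$ in $(\cL_1\cap\cL_2)+(\cL_1\cap\cL_3)$. So the last inequality reads $\delta^2\kappa\le1$.
\end{IEEEproof}

\begin{example}
Both bounds are attained. Let $n$ be a power of $p$, let $\bb e_1,\dots,\bb e_4$ be the standard basis of $\Z^4$, and let $(i,j,k)$ run over the cyclic shifts of $(1,2,3)$. Put
\begin{align*}
\cL_i&=n\Z^4+\Z\bb e_i+\Z(\bb e_j+\bb e_4),\\
\cF_i&=\{a\bb e_j+b\bb e_k\mid a,b\in\{0,\dots,n-1\}\}.
\end{align*}
Each $\cF_i$ is a remainder set, since $\bb e_i,\bb e_j+\bb e_4,\bb e_j,\bb e_k$ is a basis of $\Z^4$. Any two of the lattices have sum $\Z^4$ and intersection $n\Z^4$. So $|\det\bb R|=n^4$ and $\kappa=n^2$. The set $\cB=\{0,\dots,n-1\}^3\times\{0\}$ equals $\cF_i\oplus\{0,\dots,n-1\}\bb e_i$ for each $i$. It gives equality in (\ref{eq:sqrt}), and also in (\ref{eq:gap}) when $n=p$.
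\end{example}

\section{Extension to Real Moduli}\label{sec:real}
Real vectors and matrices are also used in the robust MD-CRT \cite{xhx}. Let $\bb M_1,\dots,\bb M_L$ now be arbitrary nonsingular real matrices, and let $\cL=\bigcap_i\cL_i$, which need not have full rank. A remainder set is now a measurable set $\cF_i$, possibly unbounded, whose $\cL_i$-translates partition $\R^D$. A \emph{common coarsening} is a partition of $\R^D$ into countably many sets of finite measure, each of which is a union of $i$-cells for every $i$. These partitions and unions are understood up to null sets.

\begin{theorem}[Common coarsenings for real moduli]\label{th:real}
Nonsingular real moduli have measurable remainder sets with a common coarsening if and only if all the matrices $\bb M_1^{-1}\bb M_i$ are rational and the moduli are distributive.
\end{theorem}
\begin{IEEEproof}
We first prove that the conditions suffice. By rationality, $\cG=\sum_i\cL_i$ is a lattice. Identify it with $\Z^D$, and take $\cF_i$ and $\cA$ from Theorem \ref{th:main}. Add a fundamental parallelepiped of $\cG$ to each of these sets. The $\cL$-translates of the enlarged $\cA$ form a common coarsening.

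Conversely, suppose that a common coarsening exists. Join two cells if their intersection has positive measure. Joined cells lie in the same part of the coarsening. A part contains finitely many cells, because an $i$-cell has measure $|\det\bb M_i|$. So every connected component is finite.

Fix a component, and let its $i$-cells be $\cF_i+\bb t$, $\bb t\in\cT_i$. Every cell is covered, up to a null set, by the $i$-cells that it meets in positive measure. Hence the sets $\cF_i+\cT_i$ agree up to null sets; call this set $\cB$. Let $\cT_i'$ and $\cB'$ belong to any second component.

The Fourier transform of the indicator of $\cB$ is that of $\cF_i$ multiplied by
\[
\phi_i(\bm\xi)=\sum_{\bb t\in\cT_i}\exp(-2\pi\sqrt{-1}\,\bm\xi^T\bb t),
\]
and likewise for $\cB'$ with $\phi_i'$. The transforms of the indicators of the $\cF_i$ are nonzero near the origin. So $\phi_1\phi_i'=\phi_1'\phi_i$ there, and hence everywhere by analyticity. Distinct exponentials are linearly independent, so $\cT_1+\cT_i'=\cT_1'+\cT_i$. Taking minima, the vector
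\[
\bb v=\min\cT_1'-\min\cT_1=\min\cT_i'-\min\cT_i
\]
lies in every $\cL_i$. Translation by $\bb v$ permutes the components and takes a $1$-cell of the first component to a $1$-cell of the second. Thus all components are $\cL$-translates of the first. Distinct translations give distinct components, since $\cT_1$ is finite. Therefore $\cL_i=\cT_i\oplus\cL$.

It follows that $\cL$ has finite index in each $\cL_i$. So the $\bb M_1^{-1}\bb M_i$ are rational, and $\cG=\sum_i\cL_i$ is a lattice. Choose $\bb x$ such that the countable set $\bb x+\cG$ avoids all the exceptional null sets. Then $(\cF_i-\bb x)\cap\cG$ is a transversal of $\cL_i$ in $\cG$, and
\[
(\cB-\bb x)\cap\cG=\bigl((\cF_i-\bb x)\cap\cG\bigr)\oplus\cT_i\quad\text{for all }i.
\]
This is a common range inside $\cG$. By Theorem \ref{th:main}, the moduli are distributive.
\end{IEEEproof}

\begin{remark}
Parallelepipeds do not suffice in Theorem \ref{th:real}. The facet normals of a finite union of cells $\bb M_i([0,1)^D+\bb n)$ are, up to scale, exactly the rows of $\bb M_i^{-1}$. A common coarsening with such cells thus forces the lattices to be diagonal in a common basis. Example \ref{ex:nondiag} is distributive and has no such basis.
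\end{remark}

\section{Conclusion}\label{sec:con}
With freely chosen remainder sets, the robust MD-CRT can have one full range for all reference moduli exactly when the moduli are distributive, and this can be decided in polynomial time. For moduli that are pairwise left coprime apart from a common left factor, the condition is the commutativity assumed in \cite{xxw}, up to a change of generators. For real moduli, commensurability and distributivity together characterize the existence of a measurable common coarsening.

We proved a constant-factor loss of range only in the prime-power case. Lemma \ref{le:frob} fails without that assumption: the moduli $2$ and $3$ give $1+z^2+z^4$ and $1+z^3$, which share the factor $1-z+z^2$. We leave open whether, for all nondistributive moduli, a partial common range has at most $|\det\bb R|/2$ elements.

\appendix

\subsection{Proof of Lemma \ref{le:block}}\label{ap:block}
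Let $\cB$ be a finite $S$-block. If $\bb x$ and $\bb x+\bb v$ lie in $\cB$ with $\bb v\in\cL_S$, then the $S$-blocks $\cB$ and $\cB+\bb v$ meet, so they coincide. As $\cB$ is finite, $\bb v=\bb 0$.

For $i\in S$, the set $\cB$ is a finite union of $i$-cells. Hence
\[
\min\cB\in\min\cF_i+\cL_i.
\]
If $\cB'$ is another finite $S$-block, the vector $\bb v=\min\cB'-\min\cB$ therefore lies in $\cL_i$ for every $i\in S$. The $S$-blocks $\cB+\bb v$ and $\cB'$ share the point $\min\cB'$, so they are equal.

If all $S$-blocks are finite, these two facts give $\cB\oplus\cL_S=\Z^D$.

\subsection{Proof of Lemma \ref{le:lcm}}\label{ap:lcm}
We first note a divisibility fact. Let $\cK\subseteq\cK'\subseteq\Z^D$ be lattices, and let an integer Laurent polynomial $X$ vanish on $\cK^\perp\setminus(\cK')^\perp$. Then $[\cK':\cK]$ divides $X(\bb 1)$. Indeed, summing the coefficients of $X$ over each coset of $\cK$ gives an integer-valued function on $\Z^D/\cK$ whose Fourier transform is supported on $(\cK')^\perp$. By Fourier inversion, this function is constant on the cosets of $\cK'/\cK$. Its sum $X(\bb 1)$ is thus a multiple of $[\cK':\cK]$.

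Now put $\cH=\cH_1+\cdots+\cH_k$, so that $\cH^\perp=\bigcap_a\cH_a^\perp$. Since each $T_a$ divides $A$, we can write $A=PQ$.

If $\bm\zeta\in\cL^\perp\setminus\cH^\perp$, then $T_a(\bm\zeta)=0$ for some $a$ by (\ref{eq:orth}), and so $P(\bm\zeta)=0$. Hence $[\cH:\cL]$ divides $P(\bb 1)$.

If $\bm\zeta\in\cH^\perp\setminus\{\bb 1\}$, then (\ref{eq:orth}) gives $A(\bm\zeta)=0$ and $T_a(\bm\zeta)\ne0$ for all $a$. As $P$ divides $T_1\cdots T_k$, we have $P(\bm\zeta)\ne0$, and so $Q(\bm\zeta)=0$. Hence $[\Z^D:\cH]$ divides $Q(\bb 1)$.

Finally, $P(\bb 1)Q(\bb 1)=|\cA|=[\Z^D:\cH]\,[\cH:\cL]$. Both divisibilities are therefore equalities up to sign.

\subsection{Proof of Lemma \ref{le:chain}}\label{ap:chain}
Say that $\cL_i$ \emph{covers} a pair $\cY\subseteq\cY'$ if $\cY'\subseteq\cY+\cL_i$, and \emph{avoids} it if $\cY'\cap\cL_i\subseteq\cY$. Both properties pass to every pair $\cX\subseteq\cX'$ lying between $\cY$ and $\cY'$. When $\cY+(\cY'\cap\cL_i)$ is inserted, $\cL_i$ covers the lower of the two new pairs and avoids the upper one. So in the final chain, $\cL_i$ covers or avoids each pair $\cY_{k-1}\subsetneq\cY_k$. It covers the pair exactly when $i\in S_k$.

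By the second isomorphism theorem,
\[
[\cY_k\cap\cL_i:\cY_{k-1}\cap\cL_i]=[\cY_{k-1}+(\cY_k\cap\cL_i):\cY_{k-1}].
\]
This index is $[\cY_k:\cY_{k-1}]$ for a covered pair and $1$ for an avoided pair. The product of the left sides over all $k$ is $[\cL_i:\cL]$.

\subsection{Proof of Lemma \ref{le:frob}}\label{ap:frob}
For a lattice $\cH\subseteq\Z^D$, let $\Fp[\cH]$ be the ring of Laurent polynomials over $\Fp$ with exponents in $\cH$. It is a unique factorization domain whose units are the nonzero monomials. Multiplication by an element of $\Fp[\cH]$ acts separately on the parts of a polynomial supported on the cosets of $\cH$. This gives the following fact.

\begin{itemize}
\item[$(*)$] If a nonzero $h\in\Fp[\cH]$ divides $X$ in $\Fp[\Z^D]$, then $h$ divides the part of $X$ on each coset of $\cH$. If also $X\in\Fp[\cH]$, then $X/h\in\Fp[\cH]$.
\end{itemize}

Suppose that the $T_i$, $i\in S$, have a common nonunit factor $g$ over $\Z$. The lexicographically first and last coefficients of $g$ are $\pm1$, because those of $T_i$ are $1$. So $g$ has at least two terms, and so has its reduction modulo $p$. From now on we work modulo $p$. Call a polynomial \emph{normalized} if its lexicographically first term is the constant $1$. Let $f$ be a normalized irreducible factor of $g$ in $\Fp[\Z^D]$.

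If $q$ is a power of $p$, then $f^q$ is obtained by multiplying every exponent of $f$ by $q$. Since $[\Z^D:\cL_i]$ is a power of $p$, there is a least power $q_i\ge1$ of $p$ with $f^{q_i}\in\Fp[\cL_i]$.

We claim that $f^{q_i}$ is irreducible in $\Fp[\cL_i]$. By unique factorization in $\Fp[\Z^D]$, any normalized nonunit factor of $f^{q_i}$ in $\Fp[\cL_i]$ equals $f^s$ with $1\le s\le q_i$. By $(*)$ and the Euclidean algorithm, $f^{\gcd(s,q_i)}\in\Fp[\cL_i]$. This exponent is a power of $p$, so minimality gives $s=q_i$, as claimed.

Since $f$ divides $T_i$, the element $f^{q_i}$ divides $T_i^{q_i}$, and by $(*)$ it does so within $\Fp[\cL_i]$. Being prime in that ring, $f^{q_i}$ divides $T_i$. Hence it divides $B=F_iT_i$.

Choose $i\in S$ with $q_i$ largest. Then $f^{q_i}$ lies in $\Fp[\cL_j]$ for all $j\in S$, and thus in $\Fp[\cL_S]$. By $(*)$, it divides the part of $B$ on each coset of $\cL_S$. By Lemma \ref{le:block}, that part is a single monomial whenever the coset meets $\cB$. So $f$ is a unit, a contradiction.

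\end{document}
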